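\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\R{\mathbb R}\def\sU{\mathscr U}
\def\Th{\Theta}\def\e{\varepsilon}
\def\lan{\langle}\def\ran{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Generalized Closed-Loop Nash Equilibria of Linear-Quadratic Differential Games: A Sharp Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

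\begin{abstract}
Mei recently removed the square integrability of feedback gains from the theory of linear-quadratic (LQ) control. We study the effect of this step on finite-horizon nonzero-sum LQ games with control in the drift and nonnegative weights. A linear feedback profile is required only to produce square integrable controls, also after any unilateral deviation. Let $R_{ij}$ be the constant weight that player $i$ puts on the control of player $j$, with $R_{ii}>0$. Suppose that there are two players, that the joint input matrix is constant and injective, and that the noise is absent or is a scalar multiple of the state. We prove that the game has exactly one equilibrium if and only if
$$\lambda_{\max}(R_{22}^{-1}R_{12})\,\lambda_{\max}(R_{11}^{-1}R_{21})\le1,$$
whatever the state dimension, the drift matrix, the state weights and the horizon. Above this threshold, any equilibrium is accompanied by a continuum of others, whose gains blow up at deadlines that appear nowhere in the data. The construction extends to $N$ players. In noiseless games with a common control weight, in which every player has less than half of the control authority in every direction, it gives affine equilibria that approximate every Pareto optimal control.
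\end{abstract}

\noindent{\bf Keywords:} Linear-quadratic differential game, generalized closed-loop strategy, Nash equilibrium, coupled Riccati equations, uniqueness.

\smallskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 49N70, 91A15, 91A23.

\section{Introduction}

Feedback Nash equilibria of LQ differential games were described through coupled Riccati equations by Starr and Ho \cite{SH}. Lukes \cite{Lu} and Papavassilopoulos and Cruz \cite{PC} proved uniqueness results in classes of regular strategies. Sufficient conditions for global solvability of the equations are given in \cite{PMC,FJA}. For stochastic games, Sun and Yong \cite{SY} characterized the closed-loop equilibria with square integrable gains. With control in the drift only and positive own control weights, these results lead to a familiar conclusion: a finite-horizon game has at most one linear feedback equilibrium.

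The known sources of multiplicity lie outside this setting. They include memory \cite{Ba,THL,BCR} and an infinite horizon, with linear \cite{En} or nonlinear \cite{TM,Ro} strategies. Gains that are not square integrable were considered for zero-sum games by Bernhard \cite{Be} and by Delfour and Sbarba \cite{DS}.

For one player, square integrability of the gain is known to be too restrictive. Sun, Li and Yong \cite{SLY} gave open-loop solvable problems that have no square integrable optimal gain, and Wang, Sun and Yong \cite{WSY} introduced weak closed-loop strategies to treat them. Mei \cite{Mei} asks only that a gain produce a square integrable control from every initial pair. In that paper open-loop solvability is shown to be equivalent to closed-loop solvability in this generalized sense, and differential games are named as a further direction.

In a control problem the larger class of strategies cannot change the optimal value. The next example shows that a game behaves differently.

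\begin{example}\label{ex1}
Let $\dot X=u_1+u_2$ and $X(s)=x\in\R$, with the costs
$$J_1=\int_s^T(u_1^2+2u_2^2)\,dt,\qquad J_2=\int_s^T(2u_1^2+u_2^2)\,dt.$$
The Riccati equations give the equilibrium $u_1=u_2=0$. Now fix any $b\in(0,T]$ and put $\tau=b-t$. Let both players use $u_i=-X/\tau$ before $b$, and $u_i=0$ afterwards.

Suppose that $s<b$ and that player 1 deviates to an arbitrary $u_1\in L^2$. Then $\frac d{dt}(X/\tau)=u_1/\tau$, so $u_2=-X/\tau$ is square integrable by Hardy's inequality. In particular $X^2/\tau\to0$ along a sequence of times tending to $b$. Since
$$u_1^2+2u_2^2+\frac d{dt}\frac{X^2}{\tau}=\Big(u_1+\frac X\tau\Big)^2,$$
we obtain
$$J_1=\frac{x^2}{b-s}+\int_s^b\Big(u_1+\frac X\tau\Big)^2dt+\int_b^Tu_1^2\,dt.$$
Hence the profile is a Nash equilibrium from every initial pair. Each player works towards the deadline $b$ because the other would otherwise work harder, and the other's effort is the more expensive one.
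\end{example}

The example has constant coefficients and positive definite control weights, and its strategies are linear and memoryless. It raises the question: {\bf for which games do the coupled Riccati equations describe all linear feedback equilibria?}

Theorem \ref{main} answers this question for two players, a constant injective input matrix and scalar multiplicative noise (which includes the deterministic case). The answer depends only on one number $r$ computed from the control weights: the equilibrium exists and is unique exactly when $r\le1$. Theorem \ref{noise} gives two partial results for general multiplicative noise. Theorem \ref{folk} shows that, in a class of noiseless games, frequent deadlines sustain almost any trajectory.

The proof of uniqueness cannot start from an assumed blow-up rate, because the gains are only measurable. It compares the two flows in which one player stays idle, and shows by a determinant inequality that for $r\le1$ neither flow can collapse. For $r>1$ we construct singular solutions of the Riccati equations, and a Hardy-type estimate shows that every deviation is answered with finite effort. Gains of order $(b-t)^{-1}$ are familiar from prescribed-time stabilization \cite{SWHK}. Here they arise as mutual best responses.

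Section \ref{s2} sets up the game and Section \ref{s3} states the results. Section \ref{s4} establishes the Bellman principle for generalized strategies. Sections \ref{s5} and \ref{s6} contain the determinant inequalities and the construction of deadlines. The theorems are proved in Section \ref{s7}, and Section \ref{s8} lists what remains open.

\section{Formulation}\label{s2}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. There are $N\ge2$ players, and player $i$ chooses $u_i\in\sU_i[s,T]:=L^2_{\mathbb F}(s,T;\R^{m_i})$. Write $u=(u_1,\dots,u_N)\in\sU[s,T]$, $m=\sum_im_i$ and $B=(B_1,\dots,B_N)\in\R^{n\times m}$. The state equation is
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+CX\,dW,\qquad X(s)=x\in\R^n.
\end{equation}
Player $i$ minimizes
\begin{gather*}
J_i(s,x;u)=\E\Big[\int_s^Tf_i(X,u)\,dt+\lan G_iX(T),X(T)\ran\Big],\\
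f_i(x,u)=\lan Q_ix,x\ran+\lan R_iu,u\ran,\qquad R_i=\diag(R_{i1},\dots,R_{iN}).
\end{gather*}
We call this {\bf Problem (DG)$_T$}. The following assumptions hold throughout.

\smallskip
\noindent{\bf (H)} $A,C,Q_i$ are deterministic, bounded and measurable in $t$. The matrices $B_i,R_{ij},G_i$ are constant. The weights are symmetric, with $Q_i\ge0$, $G_i\ge0$, $R_{ij}\ge0$ and $R_{ii}>0$.
\smallskip

We say that the {\it noise is scalar} if $C(t)=\nu(t)I$ for a real function $\nu$, possibly zero. The letter $c$ denotes a positive constant that may change from line to line. We use the standard estimate
\begin{equation}\label{est}
\E\sup_{s\le t\le b}|X(t)|^2\le c\,\E\Big[|X(s)|^2+(b-s)\int_s^b|u|^2dt\Big].
\end{equation}

For a tuple $P=(P_1,\dots,P_N)$ of symmetric matrices, let $\Th[P;B]$ be the matrix with block rows $-R_{jj}^{-1}B_j^\top P_j$. Put
$$\mathcal N_i(P;B)=\Th^\top R_i\Th+P_iB\Th+\Th^\top B^\top P_i,\qquad\Th=\Th[P;B].$$
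The coupled Riccati equations are
\begin{equation}\label{ric}
\dot P_i+A^\top P_i+P_iA+C^\top P_iC+Q_i+\mathcal N_i(P;B)=0,\qquad1\le i\le N.
\end{equation}
They are locally Lipschitz in $P$, so a terminal value determines at most one solution. Suppose that $P$ solves \eqref{ric} on $[s,t']$, that $\Th=\Th[P;B]$, and that $u_j=\Th_jX$ for $j\ne i$. With $\delta=u_i-\Th_iX$, It\^o's formula gives
\begin{equation}\label{square}
\E\Big[\int_s^{t'}f_i\,dt+\lan P_iX,X\ran(t')\Big]=\E\Big[\lan P_iX,X\ran(s)+\int_s^{t'}\lan R_{ii}\delta,\delta\ran dt\Big].
\end{equation}

\section{Generalized Closed-Loop Nash Equilibria}\label{s3}

\begin{definition}[Admissible Profile]\label{adm}
A {\it profile} on $[a,T]$ is a Borel map $\Th:[a,T]\to\R^{m\times n}$, with block rows $\Th_1,\dots,\Th_N$. Let $u\in\sU[s,T]$, and let $X$ be its state from $(s,x)$. We call $u$
\begin{itemize}
\item[(a)] the {\it outcome} of $\Th$, if $u=\Th X$;
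\item[(b)] the {\it outcome of the deviation $v\in\sU_i[s,T]$ of player $i$}, if $u_i=v$ and $u_j=\Th_jX$ for $j\ne i$.
\end{itemize}
The profile is {\it admissible} if these outcomes exist for all $(s,x)\in[a,T]\times\R^n$ and all $i,v$.
\end{definition}

Condition (a) is the admissibility of \cite{Mei}. Condition (b) allows a profile to be tested against every deviation, and it excludes threats of infinite effort. Outcomes are unique by Lemma \ref{basic} below.

\begin{definition}[Generalized Closed-Loop Nash Equilibrium]
An admissible profile is an {\it equilibrium} on $[a,T]$ if, from every $(s,x)\in[a,T]\times\R^n$, no deviation of any player $i$ lowers $J_i$. Unless another interval is named, $a=0$. An equilibrium is {\it classical} if $\Th\in L^2(0,T)$. A time $b\in(0,T]$ is {\it singular} if $\Th\notin L^2(b-\e,b)$ for every small $\e>0$. Profiles that agree almost everywhere are identified.
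\end{definition}

Since $v$ is an arbitrary adapted process, an equilibrium also withstands nonlinear and history-dependent deviations that generate square integrable controls.

\begin{definition}[Externality Index]
For nonzero vectors $e_j\in\R^{m_j}$, let $\mathcal R$ be the $N\times N$ matrix with
$$\mathcal R_{ii}=0,\qquad\mathcal R_{ij}=\frac{\lan R_{ij}e_j,e_j\ran}{\lan R_{jj}e_j,e_j\ran}\quad(i\ne j).$$
The {\it externality index} $r$ is the maximum of the spectral radius of $\mathcal R$ over all such vectors.
\end{definition}

For two players,
$$r^2=\lambda_{\max}(R_{22}^{-1}R_{12})\,\lambda_{\max}(R_{11}^{-1}R_{21}).$$
Multiplying the costs by positive constants changes neither $r$ nor the equilibria. Hence, if $N=2$ and $r\le r_0$ with $r_0>0$, we may assume that
\begin{equation}\label{norm}
R_{12}\le r_0R_{22},\qquad R_{21}\le r_0R_{11}.
\end{equation}
The main result is the following.

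\begin{theorem}\label{main}
Suppose that the noise is scalar.

{\rm(1)} If $N=2$ and $r\le1$, then Problem (DG)$_T$ has exactly one equilibrium. It is $\Th[P;B]$, where $P$ solves \eqref{ric} on $[0,T]$ with $P_i(T)=G_i$.

{\rm(2)} Let $N\ge2$, $r>1$ and $\Ker B=\{0\}$. If there is an equilibrium, then there is a continuum of equilibria. Moreover, from some initial pair $(0,x)$, the equilibrium costs of at least two players are unbounded.

{\rm(3)} If $N=2$, $1<r\le3$ and $\Ker B=\{0\}$, then every finite subset of $(0,T]$ is the set of singular times of some equilibrium.

In particular, a two-player game with scalar noise and $\Ker B=\{0\}$ has exactly one equilibrium if and only if $r\le1$.
\end{theorem}

The rank condition holds for generic $B$ when $n\ge m$. It holds, for instance, when each player drives a separate block of the state through an injective matrix. Some condition of this kind is needed in (2): if $N=2$ and $B_2=0$, the game reduces to a regular control problem, whatever $r$ is.

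A deadline forces a linear function of the state to vanish. The next definition describes the functions that we can use.

\begin{definition}[Enforceable Matrix]\label{enf}
A matrix $F\in\R^{d\times n}$ of rank $d\ge1$ is {\it enforceable} if there are symmetric $d\times d$ matrices $\Pi_1,\dots,\Pi_N$ with the following two properties. Put
$$K=-\Th[\Pi;FB],\qquad\Lambda_0=FBK-\tfrac12I,\qquad\Lambda_i=\Lambda_0-FB_iK_i.$$
First, $\Lambda_0^\top\Pi_i+\Pi_i\Lambda_0=K^\top R_iK$ for all $i$. Second, all eigenvalues of $\Lambda_0,\Lambda_1,\dots,\Lambda_N$ have positive real parts.
\end{definition}

The first property is equivalent to $\Pi_i+\mathcal N_i(\Pi;FB)=0$. The second says that the deadline is met with finite effort even when one player is idle. It implies $K\neq0$. We write $S_j=B_jR_{jj}^{-1}B_j^\top$ for the {\it control authority} of player $j$.

\begin{example}\label{ex2}
The identity $I_n$ is enforceable in the following two cases.

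(1) Let $B_i=B_0$ be surjective, $R_{ii}=R_0$, and $R_{ij}=\varrho R_0$ for $i\ne j$, where $1<(N-1)\varrho<2N-1$. Take $\Pi_i=pS_1^{-1}$ with $p=(2N-1-(N-1)\varrho)^{-1}$. Then $\Lambda_0=(Np-\frac12)I$ and $\Lambda_i=((N-1)p-\frac12)I$. Thus, with many players, small cross weights suffice.

(2) Suppose that
\begin{equation}\label{major}
R_1=\dots=R_N=:R,\qquad2S_i<S:=\sum_jS_j\quad\text{for every }i.
\end{equation}
This requires $N\ge3$. Take $\Pi_i=S^{-1}$. Then $K^\top RK=S^{-1}$, $\Lambda_0=\frac12I$ and $\Lambda_i=(\frac12S-S_i)S^{-1}$.
\end{example}

\begin{theorem}\label{noise}
Let $N\ge2$ and let $C$ be arbitrary.

{\rm(1)} If $R_{ij}=0$ for all $i\ne j$, then every equilibrium is classical, and there is at most one.

{\rm(2)} If $I_n$ is enforceable, then for every partition $0=t_0<\dots<t_L=T$ of sufficiently small mesh there is an equilibrium whose singular times are $t_1,\dots,t_L$.
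\end{theorem}

An {\it affine equilibrium} is defined as above, with $\Th_jX+\theta_j$ in place of $\Th_jX$, where the functions $\theta_j$ are deterministic.

\begin{theorem}\label{folk}
Let $C=0$ and $x\in\R^n$.

{\rm(1)} If $I_n$ is enforceable, then every continuous path $\varphi:[0,T]\to\R^n$ with $\varphi(0)=x$ is a uniform limit of trajectories of affine equilibria from $(0,x)$.

{\rm(2)} If \eqref{major} holds, then every deterministic $L^2$ control with values in $\im(R^{-1}B^\top)$ is an $L^2$ limit of outcomes of affine equilibria from $(0,x)$. In particular, this holds for every Pareto optimal control.
\end{theorem}

In (2) the state weights $Q_i,G_i$ may differ arbitrarily between the players.

\begin{remark}
(1) Definition \ref{adm}(b) is needed for uniqueness. In Example \ref{ex1}, replace the weight $2$ by $\varrho\in[0,3)$ and use $u_i=-X/((3-\varrho)\tau)$. The same completion of squares shows that no deviation with a square integrable outcome is profitable. However, for $\varrho\le1$ the deviation $v=0$ has no such outcome when $x\ne0$ and $s<b$.

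(2) Theorem \ref{noise}(1) fails if the controls enter the diffusion. Let
$$dX=(u_1+u_2)dt,\qquad dY_j=u_j\,dW,\qquad J_i=\E\Big[\int_s^Tu_i^2\,dt+2Y_j(T)^2\Big]\quad(j\ne i).$$
There are no cross weights. By It\^o's isometry, however, these costs differ by constants from the expected costs of Example \ref{ex1}, so the equilibria found there persist.
\end{remark}

\section{The Bellman Principle}\label{s4}

\begin{lemma}\label{basic}
Let $\Th$ be admissible on $[a,T]$, and let $s\in[a,T]$.

{\rm(1)} If $s<T$, then $\Th\in L^2(s,s+\e)$ for some $\e>0$.

{\rm(2)} The outcomes in Definition \ref{adm} exist and are unique for every initial state $\xi\in L^2(\mathcal F_s;\R^n)$. They depend linearly and continuously on $\xi$ and $v$. The outcome of a deviation $v$ from $(s,0)$ satisfies
\begin{equation}\label{resp}
\E\sup_{s\le t\le T}|X|^2+\E\int_s^T|u|^2dt\le c\,\E\int_s^T|v|^2dt,
\end{equation}
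with $c$ independent of $s$.

{\rm(3)} There are deterministic matrices $P_i(s)\ge0$ such that the outcome of $\Th$ from $(s,\xi)$ costs player $i$ exactly $\E\lan P_i(s)\xi,\xi\ran$. If $\Th$ is an equilibrium, every deviation of player $i$ from $(s,\xi)$ costs at least this amount.
\end{lemma}

\begin{proof}
(1) This fact is from \cite{Mei}. Let the columns of $\mathcal U$ and $\mathcal X$ be outcomes and states from the coordinate vectors. Then $\E\mathcal U=\Th\,\E\mathcal X$. Here $\E\mathcal U\in L^2$, while $\E\mathcal X$ is continuous and equals $I$ at time $s$.

(2) Let $X$ be the difference of the states of two outcomes, and let $s'$ be the supremum of the $t$ such that $X=0$ a.s.\ on $[s,t]$. Then $X(s')=0$. If $s'<T$, then by (1) $X$ solves a homogeneous linear equation with square integrable coefficients to the right of $s'$, so it vanishes there. Hence $s'=T$. Uniqueness and linearity follow.

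Consider an outcome from a deterministic state, either without deviation or with $v=0$. The coefficients are deterministic, so conditioning on $\sigma(W(t)-W(s):t\ge s)$ produces an outcome of the same kind. By uniqueness the outcome is measurable with respect to this $\sigma$-field, and hence independent of $\mathcal F_s$. We may therefore multiply the matrix of such outcomes by $\xi$ and obtain the outcome from $\xi$. A general deviation is handled by adding the outcome of $v$ from $(s,0)$.

From $(a,0)$, the map $v\mapsto u$ has a closed graph. Indeed, convergence of controls in $L^2$ implies convergence of the states by \eqref{est}, and the identities $u_j=\Th_jX$ pass to the limit along an almost everywhere convergent subsequence. So the map is bounded. Extending outcomes from $(s,0)$ by zero to $[a,s]$ gives \eqref{resp}.

(3) The first assertion follows from linearity and independence. For the second, by continuity we may take $\xi=\sum_k\mathbf 1_{\Omega_k}x_k$, where $\{\Omega_k\}$ is a finite $\mathcal F_s$-measurable partition. From $(s,x_k)$, let player $i$ use $v$ on $\Omega_k$ and the equilibrium control on its complement. The equilibrium inequality shows that the cost incurred on $\Omega_k$ is at least $\mathbb P(\Omega_k)\lan P_i(s)x_k,x_k\ran$. Now sum over $k$.
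\end{proof}

We call the $P_i$ the {\it value matrices} of $\Th$. A player may deviate on $[s,b]$ and then return to $\Th_i$. For an equilibrium, Lemma \ref{basic} therefore gives the Bellman principle
\begin{equation}\label{bell}
\lan P_i(s)x,x\ran\le\E\Big[\int_s^bf_i(X,u)\,dt+\lan P_i(b)X(b),X(b)\ran\Big]
\end{equation}
for every deviation of player $i$, with equality for the outcome of $\Th$.

\begin{lemma}\label{local}
{\rm(1)} If an equilibrium $\Th$ belongs to $L^2(0,b)$, then its value matrices solve \eqref{ric} on $[0,b]$, and $\Th=\Th[P;B]$ a.e.\ there.

{\rm(2)} Let $\Th$ be an equilibrium on $[b,T]$. If \eqref{ric} has a solution $P$ on $[a,b]$ that agrees at $b$ with the value matrices, then $\Th[P;B]$ extends $\Th$ to an equilibrium on $[a,T]$. The case $b=T$, $P_i(T)=G_i$, is included.
\end{lemma}

\begin{proof}
(1) By the equality case of \eqref{bell} and It\^o's formula, $P_i$ coincides with the solution of the linear equation
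\begin{equation}\label{lyap}
\dot P_i+(A+B\Th)^\top P_i+P_i(A+B\Th)+C^\top P_iC+Q_i+\Th^\top R_i\Th=0
\end{equation}
with terminal value $P_i(b)$. Let player $i$ use $\Th_iX+\e w$ on $[0,b]$, where $w\in L^2$ is deterministic, and let $X^\e$ be the state from $(0,x)$. By \eqref{bell} and \eqref{lyap},
$$0\le\E\int_0^b\Big[2\e\lan(R_{ii}\Th_i+B_i^\top P_i)X^\e,w\ran+\e^2\lan R_{ii}w,w\ran\Big]dt\qquad\text{for all }\e\in\R.$$
Since $X^\e$ is affine in $\e$, it follows that $(R_{ii}\Th_i+B_i^\top P_i)\E X^0=0$ a.e. The map $x\mapsto\E X^0(t)$ is the flow of $A+B\Th$, so it is invertible. Hence $\Th=\Th[P;B]$, and \eqref{lyap} becomes \eqref{ric}.

(2) The new gains are bounded. Combine \eqref{square} on $[s,b]$ with Lemma \ref{basic}(2)--(3) at time $b$.
\end{proof}

For an equilibrium $\Th$, define
\begin{equation}\label{first}
b=\sup\{t\le T:\Th\in L^2(0,t)\}.
\end{equation}
This is positive by Lemma \ref{basic}(1). If the $P_i$ are bounded on $[0,b)$, then $\Th\in L^2(0,b)$ by Lemma \ref{local}(1), and Lemma \ref{basic}(1) forces $b=T$. So {\it an equilibrium is classical as soon as its value matrices are bounded on $[0,b)$.}

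\section{Determinant Inequalities}\label{s5}

In this section $N=2$, $\{i,j\}=\{1,2\}$ and $C=\nu I$. Put $\hat A=A+\frac12\nu^2I$. Wherever $P\ge0$ solves \eqref{ric} and $\Th=\Th[P;B]$, write
$$M_j=\Th_j^\top R_{jj}\Th_j=P_jS_jP_j,\qquad k_j=\tr(S_jP_j)=-\tr(B_j\Th_j).$$
We use two elementary facts. First, if $Y>0$ solves
$$\dot Y+(\hat A+B\Th)^\top Y+Y(\hat A+B\Th)+H=0,$$
in which case we say that $Y$ {\it has source} $H$, then
\begin{equation}\label{jac}
\frac d{dt}\log\det Y=-2\tr\hat A+2(k_1+k_2)-\tr(Y^{-1}H).
\end{equation}
Second, if $Y>0$ and $0\le P_j\le Y$, then $P_jY^{-1}P_j\le P_j$, and so
\begin{equation}\label{trace}
\tr(Y^{-1}M_j)\le k_j.
\end{equation}

\begin{proposition}\label{rigid}
If $r\le1$, every equilibrium is classical.
\end{proposition}

\begin{proof}
Assume \eqref{norm} with $r_0=1$, and let $b$ be given by \eqref{first}.

{\it Step 1: a lower bound.} Choose $\kappa\ge1$ such that $Q_i\le\kappa I$ and $P_i(b)\le\kappa I$ for $i=1,2$. For $s<b$, define $\Sigma(s)$ along the outcome from $(s,x)$ by
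$$\lan\Sigma(s)x,x\ran=\E\Big[\int_s^b\Big(\kappa|X|^2+\sum_{l=1}^2\lan R_{ll}u_l,u_l\ran\Big)dt+\kappa|X(b)|^2\Big].$$
By \eqref{bell} and \eqref{norm}, $0\le P_i\le\Sigma$. Solving the equation for $\E X$ backward from $b$ gives
\begin{equation}\label{coer}
|x|^2\le c\,\E\Big[|X(b)|^2+\int_s^b|u|^2dt\Big],
\end{equation}
so $\Sigma^{-1}$ is bounded on $[0,b)$. As in \eqref{lyap}, $\Sigma$ has source $\kappa I+M_1+M_2$ there. Hence \eqref{jac} and \eqref{trace} give
$$\frac d{dt}\log\det\Sigma\ge k_1+k_2-c.$$

Let $\Phi_j$ solve $\dot\Phi_j=(\hat A+B_j\Th_j)\Phi_j$ on $[0,b)$, with $\Phi_j(0)=I$. Then $\frac d{dt}\log\det\Phi_j=\tr\hat A-k_j$. Adding the three relations, we find that $\det\Sigma\,\det\Phi_1\det\Phi_2$ is bounded away from zero. Its square is the product below, so
\begin{equation}\label{lower}
\inf_{[0,b)}\ \det(\Phi_1^\top\Sigma\Phi_1)\,\det(\Phi_2^\top\Sigma\Phi_2)>0.
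\end{equation}

{\it Step 2: an upper bound.} Fix $x\in\R^n$ and $s<b$, and put $\xi=\Phi_j(s)x$. Let $(X^\circ,u^\circ)$ be the outcome from $(s,\xi)$ of the deviation $v=0$ of player $i$. On $[s,b)$,
$$X^\circ(t)=\mathcal E(t)\Phi_j(t)x,\qquad\mathcal E(t)=\exp\Big(\int_s^t\nu\,dW-\int_s^t\nu^2dt'\Big),\qquad\E\,\mathcal E(t)^2=1.$$
Taking $s=0$, we see from admissibility that $\Th_j\Phi_j\in L^2(0,b)$. Therefore $\Phi_j$ extends continuously to $b$. For general $s$,
$$\omega_j(s,x):=\E\Big[\int_s^b(|X^\circ|^2+|u^\circ|^2)dt+|X^\circ(b)|^2\Big]=\int_s^b(|\Phi_jx|^2+|\Th_j\Phi_jx|^2)dt+|\Phi_j(b)x|^2.$$

Let $(X^*,u^*)$ be the outcome of $\Th$ from $(s,\xi)$. All costs are nonnegative and $R_{ii}>0$. Thus \eqref{bell}, applied to $v=0$, yields
$$\E\int_s^T|u_i^*|^2dt\le c\lan P_i(s)\xi,\xi\ran\le c\,\omega_j(s,x).$$
The difference $(X^*-X^\circ,u^*-u^\circ)$ is the outcome of the deviation $u_i^*$ from $(s,0)$, so it is controlled by \eqref{resp}. It follows that
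\begin{equation}\label{upper}
\lan\Phi_j(s)^\top\Sigma(s)\Phi_j(s)x,x\ran\le c\,\omega_j(s,x),
\end{equation}
with $c$ independent of $s$ and $x$.

{\it Step 3: conclusion.} By \eqref{upper}, both matrices in \eqref{lower} are bounded. By \eqref{lower}, their smallest eigenvalues are then bounded away from zero. Letting $s\uparrow b$ in \eqref{upper}, we obtain $|x|^2\le c|\Phi_1(b)x|^2$. Hence $\Phi_1^{-1}$ is bounded on $[0,b]$. It follows that $\Sigma$ is bounded on $[0,b)$, and so are the $P_i$.
\end{proof}

We also need an auxiliary bound that lets us continue an equilibrium backward in time.

\begin{lemma}\label{global}
If $r\le3$, then \eqref{ric} has a solution on $[0,b]$ for every $b\le T$ and all terminal values $P_i(b)\ge0$.
\end{lemma}

\begin{proof}
Assume \eqref{norm} with $r_0=3$. It suffices to bound a solution on an interval $(a,b]$. By \eqref{lyap}, $P_i\ge0$. Choose $\kappa$ as before, and let $\Sigma_j>0$ have source $\kappa I+M_j$ and terminal value $\kappa I$. Then $U_i:=\Sigma_i+3\Sigma_j\ge P_i$. By \eqref{coer}, $\Sigma:=\Sigma_1+\Sigma_2$ has a bounded inverse. Since $U_i\ge\Sigma\ge\Sigma_j$,
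$$\Psi:=\log\det U_1+\log\det U_2-\tfrac12\log\det\Sigma_1-\tfrac12\log\det\Sigma_2\ \ge\ \log\det\Sigma.$$

We have $U_i=\frac13U_j+\frac23(4\Sigma_j)$. Operator convexity of the inverse therefore gives $3U_i^{-1}\le U_j^{-1}+\frac12\Sigma_j^{-1}$. By \eqref{jac} and \eqref{trace},
\begin{align*}
\dot\Psi&=-2\tr\hat A+2(k_1+k_2)-\sum_j\tr\big[(U_j^{-1}+3U_i^{-1}-\tfrac12\Sigma_j^{-1})(\kappa I+M_j)\big]\\
&\ge-2\tr\hat A+2(k_1+k_2)-2\sum_j\tr\big[U_j^{-1}(\kappa I+M_j)\big]\ \ge\ -c.
\end{align*}
So $\Psi\le\Psi(b)+cT$. Thus $\det\Sigma$ and $\Sigma^{-1}$ are bounded, which bounds $\Sigma$ and the $P_i$.
\end{proof}

\section{Deadlines}\label{s6}

We return to general $N$ and $C$. The first step is algebraic.

\begin{lemma}\label{row}
If $r>1$ and $\Ker B=\{0\}$, then there is an enforceable $F\in\R^{1\times n}$ for which at least two of the numbers $\Pi_i$ are positive.
\end{lemma}

\begin{proof}
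Choose vectors $e_j$ that attain $r$, normalized by $\lan R_{jj}e_j,e_j\ran=1$. By the Perron--Frobenius theorem there is a nonzero $w\ge0$ with $\mathcal Rw=rw$. Its support $\mathcal I$ has at least two elements, because $\mathcal R$ has zero diagonal. Define
$$p_i=w_i+(\mathcal Rw)_i,\qquad\sigma_i=w_i/p_i\ \ (i\in\mathcal I),\qquad\sigma_i=0\ \ (i\notin\mathcal I).$$
On $\mathcal I$ we have $\sigma_i=1/(1+r)<\frac12$.

Fix $l\in\mathcal I$ and increase $w_l$ towards $(\mathcal Rw)_l$, which does not depend on $w_l$. Then $\sigma_l\uparrow\frac12$. The other $\sigma_i$ with $i\in\mathcal I$ do not increase, and they stay bounded away from zero. So we can choose $w$ such that
$$\sigma_i<\tfrac12\ \text{ for all }i,\qquad\sigma:=\sum_i\sigma_i>\tfrac12.$$

Put $\mu=(2\sigma-1)^{-1}$, $K_i=\sqrt{w_i}\,e_i$ and $\Pi_i=p_i/\mu$. Since $B$ is injective, there is a row vector $F\ne0$ with
$$FB_i=\Pi_i^{-1}(R_{ii}K_i)^\top\ \ (i\in\mathcal I),\qquad FB_i=0\ \ (i\notin\mathcal I).$$
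Then $K=-\Th[\Pi;FB]$ and $FB_iK_i=\mu\sigma_i$. Consequently
$$\Lambda_0=\mu\sigma-\tfrac12=\tfrac\mu2>0,\qquad\Lambda_i=\mu\big(\tfrac12-\sigma_i\big)>0,\qquad2\Lambda_0\Pi_i=p_i=K^\top R_iK.\qedhere$$
\end{proof}

The number $\sigma_i$ is the share of player $i$'s control cost that is caused by that player's own effort. The construction needs every share to be below one half.

Now fix an enforceable $F$ such that
\begin{equation}\label{inv}
C(t)\Ker F\subset\Ker F\qquad\text{for all }t.
\end{equation}
Choose linear coordinates $X=(y,z)$ with $y=FX$, where $z$ is absent if $d=n$. By \eqref{inv}, the diffusion coefficient of $y$ does not involve $z$. For a deadline $b$, put $\tau=b-t$. Let $\Th^{(0)}=\Th$, and let $\Th^{(i)}$ be $\Th$ with its $i$th block row replaced by zero.

\begin{lemma}\label{hardy}
Let $\gamma\in(0,\frac12)$, and suppose that, for small $\tau>0$,
\begin{equation}\label{gain}
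\Th(t)X=-\tau^{-1}\big(K+O(\tau^\gamma)\big)y+O(\tau^{\gamma-1/2})z.
\end{equation}
There are $h,c>0$, depending only on the data, $\gamma$ and the bounds in \eqref{gain}, with the following property. Let $s\in[b-h,b)$, $0\le i\le N$, $g\in\sU[s,b]$ and $X(s)\in L^2(\mathcal F_s;\R^n)$. Then the solution of \eqref{state} on $[s,b)$ with $u=\Th^{(i)}X+g$ satisfies
\begin{equation}\label{H}
\sup_{[s,b)}\E\Big[\frac{|y|^2}\tau+|z|^2\Big]+\E\int_s^b\Big(\frac{|y|^2}{\tau^2}+|u|^2\Big)dt\le c\,\E\Big[\frac{|y(s)|^2}{b-s}+|z(s)|^2+\int_s^b|g|^2dt\Big].
\end{equation}
In particular, $X$ extends continuously to $b$, $y(b)=0$, and $\E|y|^2/\tau\to0$ along a sequence $t\uparrow b$.
\end{lemma}

\begin{proof}
Let $\Xi>0$ solve $\Lambda_i^\top\Xi+\Xi\Lambda_i=I$. The drift of $y$ is
$$-\tau^{-1}\big(\Lambda_i+\tfrac12I\big)y+O\big(\tau^{\gamma-1}|y|+\tau^{\gamma-1/2}|z|+|g|\big),$$
and its diffusion coefficient is $O(|y|)$. The drift of $z$ is $O(\tau^{-1}|y|+\tau^{\gamma-1/2}|z|+|g|)$, and its diffusion coefficient is $O(|X|)$.

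Put $\phi=\E[\tau^{-1}\lan\Xi y,y\ran+|z|^2]$. In It\^o's formula, the derivative of $\tau^{-1}$ cancels the contribution of $\frac12I$. Hence, for small $h$,
\begin{align*}
\dot\phi&\le\E\Big[-(1-c\tau^\gamma)\frac{|y|^2}{\tau^2}+c\Big(\frac{|y|}\tau+|z|\Big)\big(\tau^{\gamma-1/2}|z|+|g|\big)\Big]\\
&\le-\frac12\E\frac{|y|^2}{\tau^2}+c\tau^{2\gamma-1}\phi+c\,\E|g|^2.
\end{align*}
Since $\tau^{2\gamma-1}$ is integrable, Gronwall's inequality and \eqref{gain} give \eqref{H}. Because $u$ is square integrable, $X$ extends to $b$. Finally, $\int_s^b\tau^{-2}\E|y|^2dt<\infty$ implies $\liminf_{t\uparrow b}\tau^{-1}\E|y|^2=0$.
\end{proof}

\begin{proposition}\label{insert}
Let $F$ be enforceable and satisfy \eqref{inv}. For each $M>0$ there is $h>0$ with the following property. Let $0\le a<b\le T$ with $b-a\le h$, and let $\Th$ be an equilibrium on $[b,T]$ with $|P_i(b)|\le M$ for all $i$. Then $\Th$ extends to an equilibrium on $[a,T]$ that is locally bounded on $[a,b)$ and singular at $b$. For each $x\in\R^n$,
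\begin{equation}\label{cost}
(b-a)\lan P_i(a)x,x\ran\to\lan\Pi_iFx,Fx\ran\quad\text{as }b-a\to0,
\end{equation}
uniformly over such $b$ and $\Th$. If $d=n$, then $h$ does not depend on $M$.
\end{proposition}

\begin{proof}
{\it Step 1: a singular solution of \eqref{ric}.} Extend $A,C,Q_i$ by zero to $t<0$. In the coordinates $(y,z)$, let $\Gamma_i$ be the lower right block of $P_i(b)$, and put
$$\Delta=\diag(\sqrt\tau I_d,I_{n-d}),\qquad\mathcal J=\diag(I_d,0),\qquad Z_i^0=\diag(\Pi_i,\Gamma_i).$$
With $Z_i(\tau)=\Delta P_i(b-\tau)\Delta$, equation \eqref{ric} on $t<b$ becomes
\begin{equation}\label{Z}
\tau Z_i'=\tfrac12(\mathcal JZ_i+Z_i\mathcal J)+\mathcal N_i(Z;\tilde B)+\tilde A^\top Z_i+Z_i\tilde A+\tilde C^\top Z_i\tilde C+\tau\Delta Q_i\Delta,
\end{equation}
where
$$\tilde A=\tau\Delta^{-1}A\Delta,\qquad\tilde B=\sqrt\tau\,\Delta^{-1}B,\qquad\tilde C=\sqrt\tau\,\Delta^{-1}C\Delta.$$
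Here $\tilde A=O(\sqrt\tau)$ and $\tilde B=B^0+O(\sqrt\tau)$, with $B^0=\binom{FB}0$. The upper right block of $C$ vanishes by \eqref{inv}, so $\tilde C=O(\sqrt\tau)$ as well.

Thus, for $\zeta=Z-Z^0$, equation \eqref{Z} has the form treated in Lemma \ref{perron}, with
$$\mathcal H_i(\zeta)=\tfrac12(\mathcal JZ_i+Z_i\mathcal J)+\mathcal N_i(Z;B^0).$$
By enforceability, $\mathcal H(0)=0$. The map $\mathcal H$ does not involve the lower right blocks of $Z$, so it is independent of $\Gamma$. The bounds on the remainder depend on $\Gamma$ only through $M$. Lemma \ref{perron} therefore gives $\gamma\in(0,\frac12)$, $h>0$ and a solution with $|Z-Z^0|\le\tau^\gamma$ on $(0,h]$.

On $[a,b)$ define
$$\Th=\Th[P;B]=\tau^{-1/2}\,\Th[Z;\tilde B]\,\Delta^{-1}.$$
Since $\Th[Z;\tilde B]=(-K,0)+O(\tau^\gamma)$, this gain satisfies \eqref{gain}. It is singular at $b$ because $K\ne0$. Decrease $h$ so that Lemma \ref{hardy} applies.

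{\it Step 2: verification.} Let $s\in[a,b)$. By Lemma \ref{hardy}, the outcome of $\Th$ and the outcomes of all deviations exist on $[s,b]$. They continue on $[b,T]$ by Lemma \ref{basic}(2). So the extended profile is admissible.

Along the sequence given by Lemma \ref{hardy}, $\Delta^{-1}X\to(0,z(b))=X(b)$ in $L^2(\Omega)$. Hence, along that sequence,
$$\E\lan P_iX,X\ran=\E\lan Z_i\Delta^{-1}X,\Delta^{-1}X\ran\to\E\lan\Gamma_iz(b),z(b)\ran=\E\lan P_i(b)X(b),X(b)\ran.$$
Pass to this limit in \eqref{square}, and apply Lemma \ref{basic}(3) at time $b$. We find that every deviation of player $i$ costs at least $\lan P_i(s)x,x\ran$, and that the outcome of $\Th$ costs exactly this amount. So $\Th$ is an equilibrium with value matrices $P_i$.

Finally, \eqref{cost} follows from $|Z-Z^0|\le\tau^\gamma$. If $d=n$, there are no blocks $\Gamma_i$, so $M$ plays no role.
\end{proof}

\section{Proof of Main Results}\label{s7}

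\begin{proof}[Proof of Theorem \ref{main}]
(1) Lemmas \ref{global} and \ref{local}(2) give an equilibrium of the stated form. By Proposition \ref{rigid} and Lemma \ref{local}(1), every equilibrium has this form. The solution of \eqref{ric} with $P_i(T)=G_i$ is unique.

(2) Take $F$ from Lemma \ref{row}. Condition \eqref{inv} holds because the noise is scalar. Let $\Th$ be an equilibrium. By Lemmas \ref{basic}(1) and \ref{local}(1), its value matrices are bounded by some $M$ on an interval $[0,\e]$. For each $b\in(0,\min(\e,h))$, keep $\Th$ on $[b,T]$ and apply Proposition \ref{insert} with $a=0$. The first singular time of the resulting equilibrium is $b$, so these equilibria are distinct. If $Fx\ne0$ and $\Pi_i>0$, then by \eqref{cost} the cost of player $i$ from $(0,x)$ tends to infinity as $b\downarrow0$.

(3) We work backward from $T$, with the same $F$. At each prescribed time we apply Proposition \ref{insert}, on an interval so short that it contains no other prescribed time. On the remaining intervals we apply Lemmas \ref{global} and \ref{local}(2), which is possible because value matrices are nonnegative. The gains are locally bounded away from the prescribed times. After finitely many steps we reach time $0$.
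\end{proof}

\begin{remark}
The proof of (2) allows more general noise. It suffices that the ranges of all the matrices $C(t)-\nu(t)I$ lie in one subspace $V$ with $V\cap\im B=\{0\}$. In Lemma \ref{row} we can then choose $F$ to vanish on $V$, which gives \eqref{inv}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{noise}]
(1) Let $b$ be given by \eqref{first}, and let $(X^*,u^*)$ be the outcome from $(s,x)$, where $s<b$. Write
$$\|u\|^2=\E\int_s^b|u|^2dt,\qquad\|X\|_\infty^2=\E\sup_{[s,b]}|X|^2.$$
Let $X^i$ be the state from $(s,0)$ under the deviation $u_i^*\mathbf 1_{[s,b]}$ of player $i$. By \eqref{resp}, $\|X^i\|_\infty\le c\|u_i^*\|$.

From $(s,x)$, the deviation $(1+\e)u_i^*$ produces the state $X^*+\e X^i$ on $[s,b]$. The right-hand side of \eqref{bell} is smallest at $\e=0$. Since the cross weights vanish, differentiating at $\e=0$ gives
$$\E\int_s^b\lan R_{ii}u_i^*,u_i^*\ran dt=-\E\Big[\int_s^b\lan Q_iX^*,X^i\ran dt+\lan P_i(b)X^*(b),X^i(b)\ran\Big].$$
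Hence $\|u_i^*\|\le c\|X^*\|_\infty$ for every $i$. By \eqref{est},
$$\|u^*\|\le c\big(|x|+\sqrt{b-s}\,\|u^*\|\big).$$
For $s$ near $b$ this gives $\|u^*\|\le c|x|$, so the $P_i$ are bounded on $[0,b)$. Thus the equilibrium is classical, and it is unique by Lemma \ref{local}(1).

(2) Apply Proposition \ref{insert} with $F=I_n$ at $t_L,t_{L-1},\dots,t_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{folk}]
Since $C=0$, we argue pathwise. In both parts $I_n$ is enforceable, by assumption or by Example \ref{ex2}(2). Let $\ell=T/L$ and $t_k=k\ell$. On each interval $[t_{k-1},t_k]$ we use a reference triple $(\bar X,\bar u,\lambda)$ satisfying
\begin{equation}\label{ref}
\dot{\bar X}=A\bar X+B\bar u,\qquad R_i\bar u+B^\top\lambda=0\quad\text{for all }i.
\end{equation}
For part (1), take $\bar u=0$, $\lambda=0$ and $\bar X(t_k)=\varphi(t_k)$. For part (2), by density it suffices to approximate $\bar u=-R^{-1}B^\top\lambda$ with $\lambda\in C^1([0,T];\R^n)$, and we let $\bar X$ be the state of $\bar u$ from $(0,x)$. In both cases
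$$q_i:=Q_i\bar X+\dot\lambda+A^\top\lambda$$
is bounded uniformly in $k$ and $L$.

{\it Step 1: the strategies.} On $[t_{k-1},t_k)$, put $\tau=t_k-t$. Consider \eqref{ric} together with
\begin{equation}\label{eta}
\dot\eta_i+(A+B\Th)^\top\eta_i+(P_iB+\Th^\top R_i)\theta+q_i=0,\qquad\theta_j=-R_{jj}^{-1}B_j^\top\eta_j,
\end{equation}
where $\Th=\Th[P;B]$. In the variables $Z_i=\tau P_i$, equation \eqref{eta} reads
$$\tau\eta_i'=(B\Th[Z;B])^\top\eta_i+(Z_iB+\Th[Z;B]^\top R_i)\theta+\tau(A^\top\eta_i+q_i).$$
Extend $q_i$ by zero outside the interval. Lemma \ref{perron} applies to this equation and \eqref{Z} jointly, at the point $(Z,\eta)=(\Pi,0)$. For large $L$ it gives a solution on the whole interval with $Z-\Pi=O(\tau^\gamma)$ and $\eta=O(\tau^\gamma)$, uniformly in $k$ and $L$. We use the affine profile
$$u=\bar u+\Th(X-\bar X)+\theta.$$

{\it Step 2: verification.} Put $y=X-\bar X$ and $w=u-\bar u$, so that $\dot y=Ay+Bw$. Under the profile, or under a deviation of one player, we have $w=\Th^{(i)}y+g$ for some $0\le i\le N$ and some square integrable $g$. By Lemma \ref{hardy} the profile is admissible. Moreover, at the end of the interval $X$ reaches $\bar X(t_k)$, whatever the deviation.

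Suppose that player $i$ deviates, and put $\delta=w_i-\Th_iy-\theta_i$. Expanding with \eqref{ric}, \eqref{ref} and \eqref{eta}, we get
\begin{multline*}
f_i(X,u)+\frac d{dt}\Big[\lan P_iy,y\ran+2\lan\eta_i+\lambda,y\ran\Big]\\
=\lan R_{ii}\delta,\delta\ran+f_i(\bar X,\bar u)+2\lan\eta_i,B\theta\ran+\lan R_i\theta,\theta\ran.
\end{multline*}
The bracket tends to zero along a sequence $t\uparrow t_k$. The last three terms do not depend on the play. Neither do the states at the grid points after the initial time, which include the terminal state. Summing over the intervals, we see that $J_i$ equals $\E\int\lan R_{ii}\delta,\delta\ran dt$ plus a quantity that player $i$ cannot influence. So the profile is an equilibrium.

{\it Step 3: convergence.} Along the outcome from $(0,x)$ we have $g=\theta=O(\tau^\gamma)$. By \eqref{H},
$$\frac1\ell\sup_{[t_{k-1},t_k]}|y|^2+\int_{t_{k-1}}^{t_k}|w|^2dt\le c\Big(\frac{|y(t_{k-1})|^2}\ell+\ell^{1+2\gamma}\Big).$$
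In part (1), $X(t_{k-1})=\varphi(t_{k-1})$, and $\bar X-\varphi\to0$ uniformly as $L\to\infty$. Hence $y\to0$ and $X\to\varphi$ uniformly. In part (2), $y(t_{k-1})=0$ for every $k$, so
$$\int_0^T|u-\bar u|^2dt\le cT\ell^{2\gamma}\to0.$$

It remains to treat Pareto optimal controls. Under \eqref{major} all costs are strictly convex in $u$, so replacing a nondeterministic control by its mean lowers every cost. Also, $\R^m$ is the $R$-orthogonal sum of $\im(R^{-1}B^\top)$ and $\Ker B$. Removing a nonzero component in $\Ker B$ leaves the state unchanged and lowers every cost. So a Pareto optimal control is deterministic and takes values in $\im(R^{-1}B^\top)$.
\end{proof}

\section{Concluding Remarks}\label{s8}

In a game, square integrability of the gains acts as a rule for selecting equilibria. For two players with an injective input matrix and scalar noise, the rule discards nothing if $r\le1$. If $r>1$, it discards a continuum of equilibria whenever a classical one exists.

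Three questions are not settled here. The first is whether $r\le1$ implies uniqueness for three or more players. The second is whether it does so for two players when $C$ is a general matrix. In that case \eqref{jac} acquires the term $-\tr(Y^{-1}C^\top YC)$, which our argument does not control. Theorem \ref{noise}(1) treats these two situations only when the cross weights vanish. The third is whether a two-player game with $r>3$ and injective $B$ must have an equilibrium at all. Theorem \ref{main} shows only that it cannot have exactly one.

\appendix
\section{Solutions Near a Singular Point}

The following lemma is an instance of the Lyapunov--Perron method (see \cite[Chapter 13]{CL}). We include the proof because we need uniformity and make no assumption on the spectrum.

\begin{lemma}\label{perron}
Let $\mathcal H$ be a $C^2$ vector field on a Euclidean space, with $\mathcal H(0)=0$. Let $e(\tau,\zeta)$ be measurable in $\tau$. For $0<\tau\le1$, suppose that $e(\tau,\cdot)$ is bounded by $c_0\sqrt\tau$ on the unit ball and is $c_0\sqrt\tau$-Lipschitz there. Then there are $\gamma\in(0,\frac12)$ and $h\in(0,1]$, depending only on $\mathcal H$ and $c_0$, such that
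$$\tau\zeta'=\mathcal H(\zeta)+e(\tau,\zeta)$$
has a locally absolutely continuous solution on $(0,h]$ with $|\zeta(\tau)|\le\tau^\gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal L=D\mathcal H(0)$. Choose $\gamma\in(0,\frac12)$ that is not the real part of any eigenvalue of $\mathcal L$. Let $\pi_-$ and $\pi_+$ be the spectral projections for real parts below and above $\gamma$. For some $\e>0$,
$$|\rho^{\mathcal L}\pi_-|\le c\rho^{\gamma-\e}\quad(\rho\ge1),\qquad|\rho^{\mathcal L}\pi_+|\le c\rho^{\gamma+\e}\quad(0<\rho\le1).$$
Define
$$(\mathcal Kg)(\tau)=\int_0^\tau(\tau/s)^{\mathcal L}\pi_-g(s)\frac{ds}s-\int_\tau^h(\tau/s)^{\mathcal L}\pi_+g(s)\frac{ds}s.$$
Then $\tau(\mathcal Kg)'=\mathcal L\mathcal Kg+g$. For the norm $\sup_{(0,h]}\tau^{-\gamma}|g(\tau)|$, the operator $\mathcal K$ is bounded uniformly in $h$.

On the unit ball of this norm, the map $\zeta\mapsto\mathcal H(\zeta)-\mathcal L\zeta+e(\cdot,\zeta)$ has size and Lipschitz constant at most $c(h^\gamma+h^{1/2-\gamma})$. For small $h$, its composition with $\mathcal K$ is therefore a contraction of that ball. The fixed point is the required solution.
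\end{proof}

\end{document}
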